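# An Elementary Convergence Proof for Hierarchical Subspace Tracking with Bounded Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a self-contained proof of the theorem of Nokleby and Bajwa that hierarchical subspace tracking converges, and does so as fast as the centralized Oja's rule. The signals are i.i.d. and bounded, their covariance has eigengap $\Delta>0$, and the step sizes are capped and decay like $a/k$. From every unit vector not orthogonal to the principal eigenvector, the estimate converges to that eigenvector, up to phase, with probability 1. If $a\Delta>1/2$, the scaled error has a Gaussian limit whose covariance is the same for both algorithms. If $a\Delta$ exceeds an explicit constant depending only on the network size, the scaled second moments converge to this covariance as well. The proof uses two martingale estimates and no result from stochastic approximation theory.**

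## I. INTRODUCTION

Oja's rule [1] estimates the principal eigenvector of a covariance matrix from a stream of samples. When the $N$ entries of each sample are held by different nodes of a network, each update requires a round of consensus, during which further samples arrive. Hierarchical subspace tracking, due to Nokleby and Bajwa [2], therefore updates once per batch of $R=\lceil\log_4N\rceil$ samples. Their main result [2, Theorem 2] is that, for suitable step sizes, the estimate converges with probability 1 and has the same asymptotic error covariance as Oja's rule.

This paper is concerned with the proof of that result. The sketch in [2] observes that batching divides the noise covariance by $R$, and it imports the two difficult steps. The first is global convergence of Oja's rule, classically obtained by the ODE method [3]. This requires excluding the other eigenvectors as limits, and general results of that kind assume that the noise excites an unstable direction [4] or discard a null set of starting points [5]. The second is the weak-convergence theory of [6, Ch. 10]. It gives a limit law, so convergence of second moments requires a further argument. More recent analyses of Oja-type rules [7]–[11] are direct, but they use a random start and give high-probability bounds or distributional approximations.

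We replace both imported steps with two estimates. The iterate is a positive multiple of a vector $y_k$ obtained by multiplying matrices close to the identity. First, the error weighted by a power of $\|y_k\|$ contracts at one rate everywhere, even near the wrong eigenvectors. Second, $\|y_k\|$ stays away from zero, so the weight can be removed. We need no ODE, stable manifold, diffusion limit, or division into epochs. For bounded signals and a non-orthogonal start, we obtain convergence for every $a>0$, the limit law for $a\Delta>1/2$, and the second moments for $a\Delta>12\cdot9^N$.

Several ingredients are borrowed. The closest work is that of Jain *et al.* [8], who view Oja's rule as a matrix product and compare its second and fourth moments. The drift of the squared sine appears in [7], and approximation of the error by a sum of independent terms appears in [9]. Our lower bound on $\|y_k\|$ imitates Bonami's fourth-moment inequality [12] and the Paley–Zygmund argument, iterated over stopping times as in the John–Nirenberg inequality. The final cancellation of $R$ is the observation of [2].

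## II. PRELIMINARIES

### A. System Model and Problem Formulation

Let $s_1,s_2,\ldots\in\mathbb C^N$, $N\ge2$, be i.i.d. with mean zero and covariance $C$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $C$, with orthonormal eigenvectors $v=v_1,\dots,v_N$. For a batch size $R\ge1$, set $w_1=\hat v_0$ and

$$
A_k=\frac1R\sum_{t=(k-1)R+1}^{kR}s_ts_t^H,\qquad
w_{k+1}=w_k+\epsilon_k\big[A_kw_k-(w_k^HA_kw_k)w_k\big].\tag{1}
$$

The estimate in slot $t\ge R$ is $\hat v_t=w_{\lfloor t/R\rfloor}$. Oja's rule is the case $R=1$. Since consensus in [2] is exact, hierarchical subspace tracking is the case $R=\lceil\log_4N\rceil$.

The regularity conditions and step sizes are not fully specified in [2]. We use the following.

- **(A1)** $\|s_t\|^2\le L$ with probability 1.
- **(A2)** $\Delta:=\lambda_1-\lambda_2>0$, and $\hat v_0$ is a fixed unit vector with $v^H\hat v_0\ne0$.
- **(A3)** The steps are deterministic, $0<\epsilon_k\le1/(4L)$, and $\epsilon_k=a/k+O(k^{-2})$ for some $a>0$.

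For example, $\epsilon_k=a/(k+4aL)$ satisfies (A3). Section IV shows that (A1) cannot simply be dropped.

Multiplying $\hat v_0$ by a unit scalar multiplies every iterate by that scalar. For complex signals, therefore, "$\pm v$" must mean $\omega v$ with $|\omega|=1$. We define the error of $w$ as $e(w)=\bar\omega w-v$, where $\omega$ is the phase of $v^Hw$, taken to be 1 if $v^Hw=0$. For real data, this compares $w$ with the nearer of $\pm v$. The measure of speed in [2] is

$$
\lim_{t\to\infty}t\,E\big[e(\hat v_t)e(\hat v_t)^H\big],\tag{2}
$$

which is denoted by $K_{\rm oja}$ and $K_h$ for the two algorithms.

Multiplying the signals by $\sqrt a$ and dividing the steps by $a$ changes neither the iterates nor $a\Delta$. *We therefore take $a=1$ in all lemmas and proofs.* We write

$$
P=I-vv^H,\qquad G=\lambda_1I-C\succeq\Delta P,\qquad B_k=A_k-\lambda_1I,\qquad u_k=w_k/\|w_k\|.
$$

Thus $EB_k=-G$ and $\|B_k\|\le L$. The symbols $E_k$ and $\Pr_k$ denote conditioning on $A_1,\dots,A_{k-1}$. The constants $c$, and those implicit in $O(\cdot)$, are deterministic and independent of $k$.

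### B. Review of Oja's Rule as a Matrix Product

The following lemma combines a classical stability bound [3], [13] with the product form used in [8].

*Lemma 1:* We have $1\le\|w_k\|^2\le2$. Moreover, $w_k$ is a positive multiple of $y_k$, where

$$
y_1=\hat v_0,\qquad y_{k+1}=(I+\eta_kB_k)y_k,\tag{3}
$$

and the random scalars $\eta_k>0$ satisfy $\eta_k=1/k+O(k^{-2})$ and $\|\eta_kB_k\|\le1/2$.

*Proof:* Put $q=w_k^HA_kw_k$ and $d_k=\|w_k\|^2-1$. Then $d_1=0$ and

$$
d_{k+1}=(1-2\epsilon_kq)d_k+\epsilon_k^2\|A_kw_k-qw_k\|^2.\tag{4}
$$

If $0\le d_k\le1$, then $2\epsilon_kq\le1$ and $\|A_kw_k-qw_k\|^2=\|A_kw_k\|^2-(1-d_k)q^2\le Lq$. Hence $0\le d_{k+1}\le1-2\epsilon_kq+\epsilon_k^2Lq\le1$.

Next, (1) reads $w_{k+1}=\mu w_k+\epsilon_kB_kw_k$ with $\mu=1+\epsilon_k(\lambda_1-q)\ge1/2$. Take $\eta_k=\epsilon_k/\mu$. ∎

For each fixed $p>0$, Taylor's formula applied to (3) gives

$$
\|y_{k+1}\|^p=\|y_k\|^p\Big(1+\frac pk\,u_k^HB_ku_k+O(k^{-2})\Big).\tag{5}
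$$

Since $EB_k\preceq0$, it follows that $\sup_kE\|y_k\|^p<\infty$.

### C. Review of Probabilistic Tools

We use martingale convergence, optional stopping at bounded times, and uniform integrability. We also use Lindeberg's theorem: row sums of independent, centered random vectors have a Gaussian limit if their covariances converge and the summands are uniformly bounded by constants tending to zero.

Finally, we use Chung's lemma [14]. For $x_k\ge0$ and $0<\beta<\alpha$,

$$
x_{k+1}\le(1-\alpha/k)x_k+O(k^{-1-\beta})\quad\Longrightarrow\quad x_k=O(k^{-\beta}),\tag{6}
$$

and likewise with $o$ in place of $O$. To prove it, divide by $\prod_{\alpha<j\le k}(1-\alpha/j)\asymp k^{-\alpha}$ and sum.

## III. CONVERGENCE OF HIERARCHICAL SUBSPACE TRACKING

We measure the errors in angle and in length by

$$
\sigma_k=\|Pu_k\|^2,\qquad \delta_k=1-\|w_k\|^{-2},\qquad h_k=\sigma_k+\delta_k+1/k.
$$

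The drift of $h_k$ is weak when $\sigma_k$ is near 1. That is exactly where $\|y_k\|$ shrinks, so a product of the two contracts everywhere.

*Lemma 2:* With probability 1, $h_k\|y_k\|^2\to0$. If $0<p\le2$ and $r\ge1$ is an integer with $r<p\Delta$, then

$$
E\big[h_k^r\|y_k\|^p\big]=O(k^{-r}).\tag{7}
$$

*Proof:* Expanding (3) and (4) to first order gives

$$
\begin{aligned}
\sigma_{k+1}-\sigma_k&=\tfrac2k\operatorname{Re}\,u_k^H(P-\sigma_kI)B_ku_k+O(k^{-2}),\\
\delta_{k+1}-\delta_k&=-\tfrac2k\,\delta_k\,u_k^HA_ku_k+O(k^{-2}).
\end{aligned}
$$

We have $\|(P-\sigma_kI)u_k\|^2\le\sigma_k$ and $PG=G$. Also, $u_k^HGu_k\ge\Delta\sigma_k$ and $u_k^HCu_k\ge\Delta(1-\sigma_k)$. Therefore

$$
h_{k+1}-h_k=O\big(\sqrt{h_k}/k\big),\qquad
E_k[h_{k+1}-h_k]\le-\tfrac{2\Delta}k(1-\sigma_k)h_k+O(k^{-2}).
$$

Since $1/k\le h_k\le3$, the binomial theorem gives, for every integer $r\ge1$,

$$
h_{k+1}^r=h_k^r+rh_k^{r-1}(h_{k+1}-h_k)+O(k^{-2}h_k^{r-1}).
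$$

Multiply this by (5) and take conditional expectations. The terms of order $1/k$ contract at rate at least $\Delta[2r(1-\sigma_k)+p\sigma_k]\ge p\Delta$, so

$$
E_k\big[h_{k+1}^r\|y_{k+1}\|^p\big]\le\Big(1-\frac{p\Delta}k\Big)h_k^r\|y_k\|^p+\frac c{k^2}h_k^{r-1}\|y_k\|^p.\tag{8}
$$

Now (7) follows from (6) by induction on $r$, starting from $E\|y_k\|^p=O(1)$.

For the first claim, take $r=1$ and $p=2$ in (8). By (6) with $\beta<\min(1,2\Delta)$, the mean of $h_k\|y_k\|^2$ tends to zero. Further, $h_k\|y_k\|^2-c\sum_{j<k}j^{-2}\|y_j\|^2$ is an $L^1$-bounded supermartingale, and the series has finite mean. Hence $h_k\|y_k\|^2$ converges with probability 1, and its limit is zero by Fatou's lemma. ∎

Next, we remove the weight. The quantity $|v^Hy_k|^2$ is a lower bound for $\|y_k\|^2$, but it can vanish in a single step. We therefore add terms that account for what later noise can carry into the direction $v$.

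*Lemma 3:* With $p_0=9^{-N}/4$, we have $E\sup_k\|y_k\|^{-p_0}<\infty$. In particular, $\inf_k\|y_k\|>0$ with probability 1.

*Proof: Step 1 (quadratic forms).* Let $B$ be distributed as $B_k$, and let $\mathcal B$ be its support, a compact set of Hermitian matrices. Define positive semidefinite matrices by $M_0=vv^H$ and

$$
M_j=\int_0^\infty e^{-j\theta}e^{-\theta G}E[BM_{j-1}B]e^{-\theta G}\,d\theta\qquad(j\ge1).
$$

Then $GM_0=0$, and integrating the derivative of the integrand gives

$$
jM_j+GM_j+M_jG=E[BM_{j-1}B].\tag{9}
$$

Moreover, $M_jx=0$ if and only if $M_{j-1}Be^{-\theta G}x=0$ for all $B\in\mathcal B$ and $\theta\ge0$. The decreasing subspaces $V_j=\ker(M_0+\dots+M_j)$ therefore satisfy

$$
V_j=\{x\perp v:\ Be^{-\theta G}x\in V_{j-1}\text{ for all }B\in\mathcal B,\ \theta\ge0\}.
$$

Once two consecutive subspaces agree, the sequence is constant. As $\dim V_0=N-1$, we get $V_N=V_{N-1}=:V$.

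For positive semidefinite matrices, $\ker M'\subseteq\ker M$ implies $M\preceq c\|M\|M'$, with $c$ depending only on $M'$. Hence, uniformly in $B\in\mathcal B$,

$$
BM_jB\preceq cM_{j+1}\quad(j<N),\qquad M_N\preceq c(M_0+\dots+M_{N-1}).\tag{10}
$$

Each $B\in\mathcal B$ is Hermitian and preserves $V$, so it commutes with the orthogonal projection $\Pi$ onto $V^\perp$. Since $v\in V^\perp$, Lemma 1 gives

$$
\|\Pi y_k\|\ge2^{-k}|v^H\hat v_0|>0.\tag{11}
$$

*Step 2 (two martingale inequalities).* For $\kappa\in\{1,3\}$, put

$$
S_k=\sum_{j=0}^{N-1}(\kappa/k)^jM_j,\qquad S_k'=\sum_{j=0}^{N-1}j(\kappa/k)^jM_j,\qquad Z_k=y_k^HS_ky_k.
$$

We omit the index $k$ where no confusion arises. By (10),

$$
(\kappa/k)^{N-1}BM_{N-1}B\preceq cS,\qquad BSB\preceq ckS.\tag{12}
$$

Thus $y_{k+1}-y_k$ has length $O(\sqrt{Z/k})$ in the seminorm defined by $S$. Also $0\preceq S'\preceq NS$, and $S_{k+1}-S+S'/k$ lies between $\pm ck^{-2}S$. Expanding $Z_{k+1}$ by (3) therefore gives

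$$
Z_{k+1}-Z=\frac2k\operatorname{Re}\,y^HSB_ky+\frac1{k^2}y^HB_kSB_ky-\frac1ky^HS'y+O(k^{-3/2}Z).\tag{13}
$$

The first term on the right is $O(k^{-1/2}Z)$, and the others are $O(Z/k)$. By (9),

$$
GS+SG+S'=\frac\kappa k\Big(E[BSB]-(\kappa/k)^{N-1}E[BM_{N-1}B]\Big).
$$

Write $U=k^{-2}y^HE[BSB]y$. Take the conditional mean of (13), using this identity and (12). Then take the conditional mean of its square, using $|y^HSB_ky|^2\le Z\,y^HB_kSB_ky$. The results are

$$
\begin{aligned}
E_k[Z_{k+1}-Z]&=(1-\kappa)U+O(k^{-3/2}Z),\\
E_k[(Z_{k+1}-Z)^2]&\le4ZU+O(k^{-3/2}Z^2).
\end{aligned}
$$

For $\kappa=1$, the term $U$ drops out, and $E_kZ_{k+1}\ge(1-ck^{-3/2})Z_k$. For $\kappa=3$, it cancels in the square, and $E_kZ_{k+1}^2\le(1+ck^{-3/2})Z_k^2$.

Let $X_k=Z_k\prod_{i\ge k}(1-ci^{-3/2})$ with $\kappa=1$, and $Y_k=Z_k\prod_{i\ge k}(1+ci^{-3/2})^{1/2}$ with $\kappa=3$. Both products tend to 1. Hence, from some deterministic time $n$ on, $X_k$ is a submartingale, $Y_k^2$ is a supermartingale, and

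$$
X_k\le Y_k\le3^NX_k,\qquad X_{k+1}\ge X_k/2.\tag{14}
$$

By (11), $X_n$ is bounded below by a positive constant.

*Step 3 (counting halvings).* Fix $k\ge n$, and let $\tau$ be the first time after $k$ with $X_\tau\le X_k/2$. For $l>k$, optional stopping and the Cauchy–Schwarz inequality give

$$
X_k\le E_kX_{\tau\wedge l}\le\tfrac12X_k+E_k[Y_l\mathbf 1_{\tau>l}]\le\tfrac12X_k+3^NX_k\,{\Pr}_k(\tau>l)^{1/2}.
$$

Letting $l\to\infty$, we obtain $\Pr_k(\tau=\infty)\ge p_0$.

Start at time $n$, restart at each halving, and let $T$ be the total number of halvings. Conditioning on the time of each restart gives $\Pr(T\ge i)\le(1-p_0)^i$. By (14), $X$ falls by a factor of at most 4 from one restart to the next, so $\inf_{k\ge n}X_k\ge4^{-T}X_n/2$.

Since $X_k=O(\|y_k\|^2)$, and $\|y_k\|\ge2^{-n}$ for $k\le n$, we get $\sup_k\|y_k\|^{-1}=O(2^T)$. Finally, $E\,2^{p_0T}<\infty$ because $2^{p_0}(1-p_0)\le(2/e)^{p_0}<1$. ∎

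The main result follows from these two estimates.

*Theorem 1:* Assume (A1)–(A3), and let $R\ge1$.

1. With probability 1, $\hat v_t\to\omega v$ for a random scalar with $|\omega|=1$. If the signals, $\hat v_0$, and $v$ are real, then $\hat v_t\to\pm v$.
2. If $a\Delta>1/2$, then $\sqrt t\,e(\hat v_t)$ converges in distribution to a centered Gaussian vector with covariance
$$
K=\sum_{i,j=2}^N\frac{a^2\,E\big[|v^Hs_1|^2(v_i^Hs_1)(s_1^Hv_j)\big]}{a(2\lambda_1-\lambda_i-\lambda_j)-1}\,v_iv_j^H.\tag{15}
$$
This matrix does not depend on $R$.
3. If $a\Delta>12\cdot9^N$, then the limit (2) exists and equals $K$. In particular, $K_h=K_{\rm oja}$ when the two algorithms use the same such $a$.

*Proof: Part 1.* Lemmas 2 and 3 give $h_k\to0$ with probability 1, so $\|w_k\|\to1$ and $Pw_k\to0$. It remains to show that the phase converges. Put $m_k=v^Hy_k$ and $D_k=A_k-C$. By (3),

$$
m_{k+1}-m_k=k^{-1}v^HD_ky_k+O(k^{-2}\|y_k\|).\tag{16}
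$$

The first terms on the right sum to an $L^2$-bounded martingale, and the remainders are absolutely summable with probability 1. Thus $m_k$ converges. Its limit is nonzero, because $|m_k|^2=(1-\sigma_k)\|y_k\|^2$. Since $v^Hw_k$ has the phase of $m_k$, Part 1 follows.

*Part 2.* Here $\Delta>1/2$. Define vectors orthogonal to $v$ by

$$
\xi_1=0,\qquad\xi_{k+1}=(I-G/k)\xi_k+k^{-1}PD_kv.
$$

For $i\ge2$, put $g_i=\lambda_1-\lambda_i>1/2$. Then

$$
v_i^H\xi_k=\sum_{l<k}b_{ikl}\,v_i^HA_lv,\qquad
b_{ikl}=\frac1l\prod_{l<j<k}\Big(1-\frac{g_i}j\Big)=\frac{l^{g_i-1}}{k^{g_i}}\big(1+O(1/l)\big),
$$

uniformly in $k>l$. These real weights satisfy

$$
\sum_l|b_{ikl}|=O(1),\qquad\sqrt k\max_l|b_{ikl}|\to0,\qquad k\sum_lb_{ikl}b_{jkl}\to\frac1{g_i+g_j-1}.
$$

Each $PA_lv$ is an average of $R$ independent copies of the centered vector $Ps_1s_1^Hv$. Therefore $\xi_k=O(1)$ and $kE[\xi_k\xi_k^H]\to K/R$. By Lindeberg's theorem, applied to real and imaginary parts, $\sqrt k\,\xi_k$ has a centered Gaussian limit with covariance $K/R$.

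To compare $\xi_k$ with the true error, let $\rho_k=Py_k-m_k\xi_k$, which is orthogonal to $v$. From (3) and (16),

$$
\rho_{k+1}=(I-G/k)\rho_k+k^{-1}\zeta_k+O(k^{-2}\|y_k\|),\qquad
\zeta_k=PD_kPy_k-(v^HD_ky_k)\xi_k,
$$

where $E_k\zeta_k=0$. Both $\rho_k$ and $\zeta_k$ are $O(\|Py_k\|+\|y_k\|\|\xi_k\|)$. This bound tends to zero in $L^2$: the first term by (7), and the second because $E\|y_k\|^4=O(1)$ and $E\|\xi_k\|^4\to0$. Consequently,

$$
E\|\rho_{k+1}\|^2\le(1-2\Delta/k)E\|\rho_k\|^2+o(k^{-2}),
$$

and (6) gives $E\|\rho_k\|^2=o(1/k)$.

Let $\nu_k=|v^Hw_k|=\sqrt{(1-\sigma_k)/(1-\delta_k)}=1+O(h_k)$. Whenever $m_k\ne0$,

$$
e(w_k)=(\nu_k-1)v+\nu_k(\xi_k+\rho_k/m_k).
$$

By (7) with $r=1$ and $p=2$, together with Lemma 3, $\sqrt k\,h_k\to0$ in probability. Since $m_k$ has a nonzero limit, $\sqrt k\,(e(w_k)-\xi_k)\to0$ in probability. In slot $t$ we have $k=\lfloor t/R\rfloor$, so $t/k\to R$, and the limiting covariance is $R\cdot K/R=K$.

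*Part 3.* Now $p_0\Delta>3$. The Cauchy–Schwarz inequality, (7) with $r=3$, and Lemma 3 give

$$
E\big[(kh_k)^{3/2}\big]\le\Big(k^3E\big[h_k^3\|y_k\|^{p_0}\big]\Big)^{1/2}\Big(E\|y_k\|^{-p_0}\Big)^{1/2}=O(1).
$$

Since $\|e(w_k)\|^2=(\nu_k-1)^2+\|Pw_k\|^2=O(h_k)$, the variables $k\|e(w_k)\|^2$ are uniformly integrable. The second moments therefore converge to those of the limit in Part 2. ∎

## IV. DISCUSSION OF THE ASSUMPTIONS

Without (A1), convergence with probability 1 can fail. Take real Gaussian signals with $C\succ0$, a real start, and positive steps $\epsilon_k\sim a/k$. By (1),

$$
\|w_{k+1}\|\ge\|w_k\|\big(\epsilon_k\|w_k\|^2u_k^HA_ku_k-1-\epsilon_k\|A_k\|\big).
$$

Given the past, the event $\{u_k^HA_ku_k\ge k^{-4},\ \|A_k\|\le k\}$ fails with probability $O(k^{-2})$. On this event, for large $k$, $\|w_k\|\ge k^3$ implies $\|w_{k+1}\|\ge(k+1)^3$. For any $n\ge2$, a run of small batches followed by one very large batch gives $\|w_n\|\ge n^3$ with positive probability. Taking $n$ large shows that the iterates diverge with positive probability.

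The condition $a\Delta>1/2$ in Part 2 is the usual stability condition for asymptotic normality with steps $a/k$ [6, Ch. 10]. The larger threshold in Part 3 is used only to pass from the limit law to the expectation (2). We do not claim that it is sharp, and we make no claim about (2) for general signals below it.

If the signals have a density, the threshold can be made independent of $N$. Indeed, $x\in V_1$ forces $(v^Hs_1)(s_1^Hx)=0$ with probability 1, so $V_1=V_2=\{0\}$. The proof of Lemma 3 then runs with 2 in place of $N$, and $a\Delta>972$ suffices.

## V. CONCLUSION

Under (A1)–(A3), batched Oja iterations converge with probability 1 from every non-orthogonal start. Their limiting error covariance is independent of the batch size, in distribution when $a\Delta>1/2$ and in second moment when $a\Delta>12\cdot9^N$. This proves [2, Theorem 2] with explicit step sizes and an explicit covariance, using one weighted drift inequality and one lower bound on a matrix product.

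## REFERENCES

[1] E. Oja, "A simplified neuron model as a principal component analyzer," *J. Math. Biol.*, vol. 15, 1982.

[2] M. Nokleby and W. U. Bajwa, "Resource tradeoffs in distributed subspace tracking over the wireless medium," in *Proc. IEEE GlobalSIP*, 2013.

[3] E. Oja and J. Karhunen, "On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix," *J. Math. Anal. Appl.*, vol. 106, 1985.

[4] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

[5] J. Qiu, B. Ma, A. Milzarek, and J. Zhang, "Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework," arXiv:2608.03001, 2026.

[6] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[7] A. Balsubramani, S. Dasgupta, and Y. Freund, "The fast convergence of incremental PCA," in *Proc. NIPS*, 2013; arXiv:1501.03796.

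[8] P. Jain, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford, "Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm," arXiv:1602.06929, 2016.

[9] R. Lunde, P. Sarkar, and R. Ward, "Bootstrapping the error of Oja's algorithm," arXiv:2106.14857, 2021.

[10] H. Raja and W. U. Bajwa, "Distributed stochastic algorithms for high-rate streaming principal component analysis," arXiv:2001.01017, 2020.

[11] T. Pham, A. Rinaldo, and P. Sarkar, "Streaming PCA: Averaging from a geometric perspective," arXiv:2609.23332, 2026.

[12] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Ann. Inst. Fourier*, vol. 20, 1970.

[13] J. Karhunen, "Stability of Oja's PCA subspace rule," *Neural Comput.*, vol. 6, pp. 739–747, 1994.

[14] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Statist.*, vol. 25, 1954.
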